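# Sharp Fitness-Independent Bounds on the Expected Hitting Time of Evolutionary Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary neural architecture search (ENAS) designs networks by mutating and selecting encoded architectures. Lv, Qian, Yen and Sun bounded the expected hitting time (EHT) of the (λ+λ)-ENAS algorithm from below for four mutation operators. Their bounds contain a population distribution that must be fitted to experiments. This paper gives explicit bounds that do not contain it. For both one-bit operators and for bitwise mutation, we determine the smallest EHT over all fitness functions with a unique optimum, up to a factor $1+o(1)$, for every subexponential population size. We also prove that $q$-bit mutation with $q\ge2$ exceeds these times by an unbounded factor. As a special case, the known $\Theta(n+n\log n/\lambda)$ runtime of the (λ+λ) EA on OneMax is sharpened to a formula with both leading constants.

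**Index Terms.** Neural architecture search, expected hitting time, population size, drift analysis, branching random walk.

## I. Introduction

Neural architecture search replaces the manual design of a network by optimization over encoded architectures, and ENAS does this with an evolutionary algorithm (EA). Every fitness evaluation requires training a network, so it is useful to know how many generations are unavoidable. The fitness function has no closed form, and such a bound should therefore hold for all fitness functions.

Lv, Qian, Yen and Sun [1] began this study with four lower bounds on the EHT of the (λ+λ)-ENAS algorithm. They apply average drift analysis to the Hamming distance. The resulting bounds involve the law $\pi_t$ of the population, which is estimated by running the algorithm. The drift bound must also hold for every $t$, including $t=0$. As a result, their two one-bit bounds cannot exceed $(1+o(1))n$, where $n$ is the encoding length. The later analyses [2], [3] treat (1+1)-ENAS on specific benchmarks.

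Stronger results are known on bit strings. The closest is due to Antipov and Doerr [4], who improved on Chen et al. [5]. For polynomial $\lambda$, they showed that the (λ+λ) EA with bitwise mutation takes $\Theta(n+n\log n/\lambda)$ generations on OneMax. Their lower-bound method applies to any function with a unique optimum, but it does not give the constants. Sudholt [6] and Witt [7] proved sharp bounds on the number of evaluations needed with bitwise mutation, and Lehre and Sudholt [8] proved black-box bounds for parallel search. Leading constants are known for the (1+λ) EA [9] and for the multi-valued (1+1) EA [10], both of which have a single parent.

This paper makes the following contributions.

1) For Mutation#1, #2 and #4 of [1], we prove explicit lower bounds $(1-o(1))B_i$, with $B_i$ given in (3). They hold for every fitness function with a unique optimum and every survivor selection (Theorems 1 and 2).

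2) We prove that these bounds are attained (Theorem 4). Hence, whenever $\ln\lambda=o(n)$,
$$\min_f\mathbb E[T]=(1+o(1))B_i,\qquad i\in\{1,2,4\}.$$

3) The formulas show that one-bit mutation divides the $n\ln n$ term only by $\Theta(\sqrt\lambda)$, whereas bitwise mutation divides it by $\lambda$. They also give both leading constants in the result of [4].

4) For $q$-bit mutation with $q\ge2$, we prove superlinear lower bounds (Theorem 3). We do not prove that these are tight.

Several ideas come from earlier work. Exponential potentials, monotone couplings and diameter estimates are standard for branching random walks with selection [11]. Lengler and Ravi [12] recently used such tools for an evolution strategy, and Blanchet and Zhang [13] studied branching walks on the hypercube without a population cap. Filling the population before waiting for an improvement is the takeover argument used in [4]. Classifying populations by their distance and the number of individuals attaining it follows [1].

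Section II gives the preliminaries, and Section III develops the method. Sections IV and V prove the lower and upper bounds. Section VI presents a case study, and Section VII concludes.

## II. Preliminaries

### A. Search Space

We use the encoding of [1]:
$$S=\{0,1\}^{n_1}\times\{0,\dots,L\}^{n_2},\qquad n=n_1+n_2\ge2.$$
The first part encodes edges and the second encodes operations. A cell with $v$ nodes has $n_1=v(v-1)/2$ and $n_2=v-2$. We allow any $0\le n_2=O(\sqrt n)$, which also covers bit strings.

As in [1], the fitness function $f$ has a unique optimum $x^*$. Let $a(x)$ and $b(x)$ count the edges and the operations in which $x$ differs from $x^*$, and let $d=a+b$. For a population, each distance denotes the minimum over its members.

Asymptotic statements refer to $n\to\infty$ with $L\ge1$ fixed and $\ln\lambda=o(n)$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write
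$$\ell=\lceil\ln n\rceil,\qquad \nu=\ln(1+n_2),\qquad H_k=\sum_{i=1}^k 1/i.$$

### B. Mutation-Based ENAS Algorithms

Each of the $\lambda$ members of the initial population $\xi_0$ is uniform on $S$. In every generation, each member independently produces one offspring. This is the non-repeated selection of [1]. Mutating a position gives it a uniformly chosen different value. The operators are as follows.

- **Mutation#1** mutates one uniformly chosen position.
- **Mutation#2** returns one of the $n_1+Ln_2$ Hamming neighbors, chosen uniformly.
- **Mutation#3** mutates a uniformly chosen set of $q$ positions.
- **Mutation#4** mutates each position independently with probability $1/n$.

Put $N=n_1+Ln_2$ for Mutation#2 and $N=n$ otherwise, so that $N\sim n$.

Truncation selection keeps the $\lambda$ fittest of the $2\lambda$ parents and offspring, with arbitrary tie-breaking. The hitting time is $T=\min\{t:x^*\in\xi_t\}$, and we let the run continue after $T$. All our lower bounds remain valid for any rule that keeps $\lambda$ of the $2\lambda$ candidates, even one that uses the history and knows $x^*$.

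### C. Analysis Tools

**Lemma 1** (additive drift; see [14]). *Let $\Phi_t\ge0$ be a bounded adapted process that vanishes at a stopping time $\tau$. If its conditional expected decrease per step before $\tau$ is at most $\delta>0$, then $\mathbb E[\tau]\ge\mathbb E[\Phi_0]/\delta$. If it is at least $\delta$, then $\mathbb E[\tau]\le\mathbb E[\Phi_0]/\delta$.*

The next lemma is a special case of the Hammersley–Kingman–Biggins theorem.

**Lemma 2** ([15], [16]). *Let $J$ satisfy $\mathbb E[e^{\theta J}]<\infty$ for all real $\theta$. Start with one particle at $0$. In each step, replace every particle at $y$ by particles at $y$ and $y+J$, using independent copies of $J$. The largest position $P_j$ after $j$ steps satisfies*
$$\frac{P_j}{j}\to\inf_{\theta>0}\frac{\ln(1+\mathbb E[e^{\theta J}])}{\theta}\quad\text{almost surely.}$$

## III. The Proposed Method

We divide a run into two stages. At linear distance from $x^*$, a large population advances at the speed of a branching random walk. Near $x^*$, improvements are rare, and their rate depends on how many individuals share the best distance. We first define the constants of both stages and then analyze each in turn.

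### A. The Constants

For an integer $k\ge1$ and a real $\beta\ge0$, define $g=g_{k,\beta}$ by $g(j)=1$ for $j\ge k$ and
$$j\,g(j)+(k-j+\beta j)\Delta_j=k\quad(1\le j\le k),\qquad \Delta_j=g(j)-g(j+1).\tag{1}$$
Put $Q_\beta(k)=g(1)$. For $\beta=0$ this is Ramanujan's function [17, §1.2.11.3]:
$$Q_0(k)=\sum_{i=0}^{k-1}\prod_{j=1}^{i}\Big(1-\frac jk\Big)\sim\sqrt{\pi k/2}.$$

**Lemma 3.** *We have $1\ge\Delta_1\ge\Delta_2\ge\dots\ge0$ and*
$$\frac{Q_0(k)}{1+\beta Q_0(k)/k}\le Q_\beta(k)\le Q_0(k)\le k.$$

*Proof.* For $j<k$, equation (1) at $j$ and at $j+1$ gives
$$(k+\beta j)\Delta_j=k-jg(j+1)=g(j+1)+\big(k-j-1+\beta(j+1)\big)\Delta_{j+1}.$$
We prove $0\le j\Delta_j\le g(j)$ by downward induction from $\Delta_k=0$. If this holds at $j+1$, the right side lies between $(k+\beta(j+1))\Delta_{j+1}$ and $(k+\beta(j+1))g(j+1)/(j+1)$. Hence $\Delta_j\ge\Delta_{j+1}\ge0$ and $j\Delta_j\le g(j+1)\le g(j)$. The first equality gives $\Delta_1\le1$.

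Write the left side of (1) as $(A_\beta g)(j)$. For functions with $h(k+1)=h(k)$, downward induction shows that $A_\beta h\ge0$ implies $h\ge0$. The bound $j\Delta_j\le g(j)$ for $\beta=0$ gives $k\le A_\beta g_{k,0}\le k+\beta Q_0(k)$. Therefore
$$g_{k,\beta}\le g_{k,0}\le(1+\beta Q_0(k)/k)\,g_{k,\beta}.$$
Finally, $Q_0(k)$ is a sum of $k$ terms that are at most $1$. ∎

Let $G(z)=z$ for Mutation#1 and #2, $G(z)=z^q$ for Mutation#3, and $G(z)=e^{z-1}$ for Mutation#4. For Mutation#1, #2 and #4, define
$$\mu(p,\theta)=pe^\theta+(1-p)e^{-\theta},\qquad c(p)=\sup_{\theta>0}\frac{\theta}{\ln(1+G(\mu(p,\theta)))},\qquad C=\int_0^{1/2}c(p)\,dp.\tag{2}$$
The function $c$ is positive and nonincreasing. Since $G(z)\ge z$, for $p\le1/2$ the denominator is at least $\sqrt p/2$. It is also at least $\theta/2$ when $\theta\ge2\ln(1/p)$. Thus $c(p)\le2+4\ln(1/p)/\sqrt p$, and $C$ is finite.

We write $C_{\rm one}$ and $C_{\rm bit}$ for the one-bit and bitwise values. Clearly $C_{\rm bit}\le C_{\rm one}$. Numerically, $C_{\rm one}\approx1.6$ and $C_{\rm bit}\approx1.2$, but no proof uses these values. The optimal hitting times will be
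$$\begin{aligned}
B_1&=\max\Big\{C_{\rm one}\,n+\frac{Q_0(\lambda)\,n\ln n}{\lambda},\ \frac{Ln\nu}{\lambda}\Big\},\\
B_2&=C_{\rm one}\,n+\frac n\lambda\Big(Q_0(\lambda)(\ln n-\nu)+Q_{L-1}(\lambda)\,\nu\Big),\\
B_4&=\max\Big\{C_{\rm bit}\,n+\frac{e\,n\ln n}{\lambda},\ \frac{Ln\nu}{\lambda}\Big\}.
\end{aligned}\tag{3}$$

### B. Progress Far from the Optimum

For $\theta>0$, let
$$\mu_i(\theta)=\frac{ie^\theta+(n_1-i)e^{-\theta}+N-n_1}{N},\qquad M(k,\theta)=\max_{k\le i\le n_1}e^{-\theta(i-k)}G(\mu_i(\theta)).$$

**Lemma 4.** *Consider any of the four operators and any survivor selection. If the current population has $a\ge k$, the probability that $a<k'$ at some time in the next $t$ generations is at most*
$$2\lambda\,(1+M(k,\theta))^t\,e^{-\theta(k-k')}.$$

*Proof.* Let $y$ be the offspring of $x$, where $a(x)=i$. Assign the factor $e^\theta$ to each wrong edge of $x$, the factor $e^{-\theta}$ to each correct edge, and $1$ to each operation. Then $e^{\theta(a(x)-a(y))}$ is the product of the factors at the mutated positions. Its expectation is at most $G(\mu_i(\theta))$. This is an equality for one-bit mutation. It follows from Maclaurin's inequality for Mutation#3 and from $1+z\le e^z$ for Mutation#4.

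Put $\varphi(x)=e^{\theta(k-a(x))}$ and $M=M(k,\theta)$. Since $\mu_i$ increases with $i$, we have $\mathbb E[\varphi(y)]\le M\max\{\varphi(x),1\}$. Let $W_s=\lambda+\sum_{x\in\xi_s}\varphi(x)$, counting time from the current generation. Selection only removes terms from the sum over the candidates, so $W_s/(1+M)^s$ is a nonnegative supermartingale. We have $W_0\le2\lambda$, and $a(\xi_s)<k'$ implies $W_s\ge e^{\theta(k-k')}$. The maximal inequality gives the claim. ∎

**Lemma 5.** *Consider Mutation#1, #2 or #4 and any survivor selection. For every $\eta\in(0,C)$ there is $\varepsilon>0$ such that w.h.p. $a(\xi_t)\ge\varepsilon n$ for all $t\le(C-\eta)n$.*

*Proof.* Choose $1/2>p_0>\dots>p_r>0$ with $\sum_i(p_{i-1}-p_i)c(p_{i-1})>C-\eta$. By (2), there are positive constants $\theta_i,\tau_i$ with $\sum_i\tau_i>C-\eta$ and
$$\tau_i\ln\big(1+G(\mu(p_{i-1},\theta_i))\big)<\theta_i(p_{i-1}-p_i).$$
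For fixed $\theta$, consecutive values of $G(\mu_j(\theta))$ have ratio $1+O(1/n)$. The maximum defining $M(k,\theta)$ is therefore attained at $k$ for large $n$, and $M(\lceil pn\rceil,\theta)\to G(\mu(p,\theta))$.

By Hoeffding's inequality, $a(\xi_0)\ge p_0n$ except with probability $\lambda e^{-\Omega(n)}$. Apply Lemma 4 to consecutive blocks of $\lceil\tau_in\rceil$ generations, with $k=\lceil p_{i-1}n\rceil$ and $k'=\lceil p_in\rceil$. Each block fails with probability $\lambda e^{-\Omega(n)}=o(1)$. Take $\varepsilon=p_r$. ∎

**Lemma 6.** *Consider Mutation#1, #2 or #4 with $\lambda\to\infty$. Let truncation minimize $D=a+wb$, where $w\ge1$ and $wn_2=o(n)$. Fix $\eta>0$ and $\varepsilon\in(0,1/2)$. From any population with $D\le n/2+o(n)$, w.h.p. $D\le2\varepsilon n$ is reached within $(C+\eta)n$ generations.*

*Proof.* 1) Fix $p\in(0,1/2)$. While the best value of $D$ exceeds $z_p=pn+wn_2$, every member has at least $pn$ wrong edges. For one-bit mutation, let $J=1$ with probability $p$ and $J=-1$ otherwise. For bitwise mutation, let $J$ be the difference of independent Poisson variables with means $p$ and $1-p$. In both cases $\mathbb E[e^{\theta J}]=G(\mu(p,\theta))$.

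An operation is mutated with probability $o(1)$. Using Poisson approximation in the bitwise case, we can therefore couple each mutation $x\to y$ with a copy of $J$ so that $D(x)-D(y)\ge J$, except with probability $o(1)$ uniformly in $x$.

2) Fix $0<\rho<1/c(p)$. Since $P_j\ge0$, Lemma 2 and Fatou's lemma give constants $j,K$ with $\mathbb E[\min\{P_j,K\}]>\rho j$. For large $n$ we have $\lambda\ge2^j$.

Consider a block of $j$ generations that starts with best value $z$. We match the particles of the branching walk to distinct members of the population, so that a particle at $y$ is matched to a member with $D\le z-y$. The coupling in step 1 extends such a matching to the parents and offspring. After truncation, we restore it by matching the $i$-th highest particle to the $i$-th best survivor. Only $2^j-1$ mutations are coupled, so all couplings succeed w.h.p.

3) Define the gain of a block as $K$ if $z_p$ has been reached by its end. Otherwise, define it as the decrease of the best value, capped at $K$. Gains lie in $[0,K]$, and by step 2 their conditional means are at least $\rho j$ for large $n$.

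Fix $p'>p$ and $\eta'>0$. By Azuma's inequality, the passage from $p'n+o(n)$ to $z_p$ takes at most $(1+\eta')(p'-p)n/\rho$ generations w.h.p. Apply this along a sufficiently fine partition of $[\varepsilon,1/2]$, with $\eta'$ small and each $\rho$ close to $1/c(p)$. ∎

### C. Transition Times Between Levels

Under truncation, the number of members at least as good as a given value grows by the number of such offspring, until it reaches $\lambda$. The following bounds hold conditionally on any history.

**Lemma 7.** *Let truncation minimize an integer-valued function $D$ whose current best value is $z$. Let $\tau$ be the time until this value decreases, and let $1\le k\le\lambda$.*

*(a) Suppose that every solution of value $z$ has an offspring of value at most $z$ with probability at least $s$, and of value below $z$ with probability at least $p$. Then*
$$\mathbb E[\tau]\le\frac ks+\frac1{kp}.$$

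*(b) Suppose that every solution of value $z$ or $z+1$ has a strictly better offspring with probability at least $p$. Suppose also that every solution of value $z$ has an offspring of value at most $z+1$ with probability at least $s$, and of value exactly $z$ with probability at least $\beta p$. If $(1+\beta)p<1$, then*
$$\mathbb E[\tau]\le\frac ks+\frac{Q_\beta(k)}{kp\,(1-(1+\beta)p)^{k-1}}.$$

*Proof.* (a) After at most $(k-1)/s$ expected generations, $\tau$ has occurred or $k$ members have value $z$. Each later generation succeeds with probability at least $1-(1-p)^k\ge kp/(1+kp)$.

(b) After at most $k/s$ expected generations, $\tau$ has occurred or the $k$ best members have value at most $z+1$. Let $j$ of these $k$ members have value $z$. Use the potential $g_{k,\beta}(j)$, set to $0$ at $\tau$. It never increases.

For each of the $k$ members, mark an event of probability exactly $p$ on which its offspring is strictly better. For each of the $j$ best, also mark a disjoint event of probability $\beta p$ on which its offspring has value $z$. Given one marked event, no other occurs with probability at least $\rho=(1-(1+\beta)p)^{k-1}$. By (1), the expected decrease of the potential is at least
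$$p\rho\,\big(jg(j)+(k-j+\beta j)\Delta_j\big)=kp\rho.$$
Lemma 1 completes the proof. ∎

From now on, put $\kappa=Q_0(\lambda)$ for Mutation#1 and #2, and $\kappa=e$ for Mutation#4.

**Lemma 8.** *Consider Mutation#1, #2 or #4 in the setting of Lemma 7, with $D=a+wb$ for an integer $w\ge0$. Suppose that every solution of value $z$ or $z+1$ has at least $i\ge1$ wrong edges. Then*
$$\mathbb E[\tau]=O\Big((n/i)^{2/3}+\frac{\kappa n}{\lambda i}\Big).\tag{4}$$
*If also $\lambda\le\ell^3$ and $i\le n/\ell^7$, then, uniformly in $i$,*
$$\mathbb E[\tau]\le(1+o(1))\frac{\kappa n}{\lambda i}.\tag{5}$$
*For $D=d$, bound (4) holds with $i=z$ without the assumption on the edges.*

*Proof.* Use Lemma 7(a) for bitwise mutation and Lemma 7(b) with $\beta=0$ for one-bit mutation. For large $n$ we may take $s=1/4$, by producing a copy or mutating an edge, respectively.

For (4), including the case $D=d$, take $p=i/(3Ln)$ and $k=\min\{\lambda,\lfloor p^{-2/3}\rfloor\}$. Then use $(1-p)^{k-1}\ge1-3^{-1/3}$ and $Q_0(k)=\Theta(\sqrt k)$.

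For (5), take $k=\lambda$, with $p=i/(en)$ for bitwise and $p=i/N$ for one-bit mutation. Then $\lambda^2p=O(1/\ell)$, which gives the claim. ∎

## IV. Lower Bounds Analysis

We begin with bounds that involve only one part of the encoding. The domination step in the proof is the one used in [7].

**Lemma 9.** *Let $k\ge1$. Under any survivor selection, the expected remaining time is at least*
$$\frac{nH_k}{\lambda\big((1-1/n)^{n_1-1}+2k/n\big)}\quad\text{for Mutation\#4, if currently }a\ge k,\tag{6}$$
$$\frac{LnH_k}{\lambda(1+2k/n)}\quad\text{for Mutation\#1 and \#4, if currently }b\ge k.\tag{7}$$

*Proof.* For (6), use the potential $H_j$ with $j=\min\{k,a(\xi_t)\}$, until it vanishes. Positions mutate independently, and a wrong position is at least as likely as a correct one to be wrong afterwards. So the edge distance of every offspring is stochastically at least $j-U+V$, where $U\sim\mathrm{Bin}(j,1/n)$ and $V\sim\mathrm{Bin}(n_1-j,1/n)$ are independent. For $2\le u\le j$,
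$$H_j-H_{j-u}\le\frac{u}{j-u+1}\le\frac{u^2}{j}\le\frac{2u(u-1)}j.$$
The expected decrease due to one offspring is therefore at most
$$\frac{\Pr(U=1,V=0)+2\,\mathbb E[U(U-1)]}{j}\le\frac{(1-1/n)^{n_1-1}}n+\frac{2k}{n^2}.$$
Sum over the $\lambda$ offspring and apply Lemma 1.

For (7), use $b$ in place of $a$. Under Mutation#4 we have $U\sim\mathrm{Bin}(j,1/(Ln))$, so one offspring contributes at most $1/(Ln)+2k/(Ln)^2$. Under Mutation#1, an offspring lowers $j$ by at most one, with probability at most $j/(Ln)$. It thus contributes at most $1/(Ln)$. ∎

The term $Ln\nu/\lambda$ can attain the maximum in $B_1$ or $B_4$ only if $\lambda=O(\ln n)$ and $\nu=\Omega(\ln n)$. In that case Hoeffding's inequality gives $b(\xi_0)\ge n_2/4$ w.h.p., and (7) yields
$$\mathbb E[T]\ge(1-o(1))\,Ln\nu/\lambda.\tag{8}$$

### A. (λ+λ)-ENAS Algorithm with One-Bit Mutation

**Theorem 1.** *Put $\beta_i=0$ for Mutation#1 and $\beta_i=(L-1)\min\{1,n_2/i\}$ for Mutation#2. For all $n$, $\lambda$ and $f$, and every survivor selection, the EHT from a population at distance $d$ is at least*
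$$\frac N\lambda\sum_{i=1}^{d-1}\frac{Q_{\beta_i}(\lambda)}{i+1}.\tag{9}$$
*From the random initial population, $\mathbb E[T]\ge(1-o(1))B_1$ for Mutation#1 and $\mathbb E[T]\ge(1-o(1))B_2$ for Mutation#2.*

*Proof.* 1) *Potential.* Write $g_i=g_{\lambda,\beta_i}$ and $\omega_i=N/(\lambda(i+1))$. For a multiset $X$ whose distance $d\ge1$ is attained $\gamma$ times, put
$$\Phi(X)=\sum_{i=1}^{d-1}\omega_ig_i(1)+\omega_dg_d(\gamma).$$
Put $\Phi(X)=0$ if $d=0$. By Lemma 3, removing members cannot decrease $\Phi$. It thus suffices to bound the decrease caused by adding all offspring to $X$.

2) *Decrease in one generation.* Let $I$ and $I'$ count the offspring at distances $d-1$ and $d$, and put $\Delta=g_d(\gamma)-g_d(\gamma+1)$. If $I=0$, the decrease is at most $\omega_d\Delta I'$, because the differences of $g_d$ are nonincreasing. If $I\ge1$, it is at most $\omega_dg_d(\gamma)+\omega_{d-1}(I-1)$, because all differences are at most $1$. Since $g_d\ge1$, in both cases the decrease is at most
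$$\omega_{d-1}g_d(\gamma)\,I+\omega_d\Delta\,I'.$$

3) *Point-wise drift.* Under Mutation#2, we have $\mathbb E[I]=\gamma d/N$. An offspring at distance $d$ arises in one of two ways: a parent at distance $d+1$ is repaired, or a parent at distance $d$ has a wrong operation changed to another wrong value. Hence
$$\mathbb E[I']\le(\lambda-\gamma+\beta_d\gamma)\frac{d+1}N.$$
By (1), the drift is at most $\big(\gamma g_d(\gamma)+(\lambda-\gamma+\beta_d\gamma)\Delta\big)/\lambda=1$.

Under Mutation#1, a parent at distance $d$ contributes to $I$ or $I'$ only if a wrong position is mutated, which has probability $d/n$. Its contribution to the decrease is then at most $\omega_{d-1}g_d(\gamma)$. Every other parent contributes to $I'$ with probability at most $(d+1)/n$. So the drift is at most $\big(\gamma g_d(\gamma)+(\lambda-\gamma)\Delta\big)/\lambda=1$. Lemma 1 now gives (9).

4) *Hitting time.* By Lemma 5, w.h.p. the run spends $\lfloor(C-\eta)n\rfloor$ generations at distance at least $\varepsilon n$. We apply (9) at that time. For Mutation#1, it adds $(1-o(1))Q_0(\lambda)n\ln n/\lambda$. Letting $\eta\to0$ and using (8) proves the claim for $B_1$.

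For Mutation#2, the terms of the sum with $i\le n_2$ add up to $Q_{L-1}(\lambda)(\nu-O(1))$. For $i\ge(1+n_2)\ell$ we have $\beta_i=o(1)$. By Lemma 3, these terms add up to at least $(1-o(1))Q_0(\lambda)(\ln n-\nu-O(\ln\ell))$. The errors are negligible, because $\ln n-\nu\ge(\frac12-o(1))\ln n$ and $Q_{L-1}\le Q_0$. ∎

### B. (λ+λ)-ENAS Algorithm with Multi-Bit Mutation

**Theorem 2.** *For Mutation#4, every $f$ and every survivor selection, $\mathbb E[T]\ge(1-o(1))B_4$.*

*Proof.* Apply Lemma 5, and then (6) with $k=\lfloor n/\ell\rfloor$. This gives
$$\mathbb E[T]\ge(1-o(1))\big((C_{\rm bit}-\eta)n+en\ln n/\lambda\big).$$
Let $\eta\to0$ and combine this with (8). ∎

For $q=1$, Mutation#3 is Mutation#1. Larger values of $q$ behave differently.

**Theorem 3.** *Fix $q\ge2$. For Mutation#3, every $f$ and every survivor selection, $\mathbb E[T]/B_i\to\infty$ for $i=1,2,4$. If $\lambda$ is at most polynomial in $n$, then*
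$$\mathbb E[T]=\begin{cases}\Omega(n^2/\lambda+n\ln^2n),&q=2,\\ \Omega(n^q/\lambda+n^{q/2}\ln n),&q\ge3.\end{cases}$$

*Proof.* 1) An offspring equals $x^*$ with probability at most $1/\binom nq$, and w.h.p. $a(\xi_0)\ge n/16$. Hence $\mathbb E[T]\ge(1-o(1))\binom nq/\lambda$.

2) Let $k$ be a power of two with $2\le k\le n/4^q$, and put $e^\theta=\sqrt{n/k}\ge2^q$. For $i\ge k$ we have $\mu_i(\theta)/\mu_k(\theta)\le i/k\le2^{i-k}$. Therefore, for a constant $K$,
$$M(k,\theta)=\mu_k(\theta)^q\le\big(2\sqrt{k/n}+n_2/n\big)^q\le K(k/n)^{q/2}.$$
Put
$$t_k=\Big\lfloor\frac{\theta k}{4K}(n/k)^{q/2}\Big\rfloor=\Theta\big(n\,(n/k)^{q/2-1}\ln(n/k)\big).$$
By Lemma 4, a population with $a\ge k$ keeps $a\ge k/2$ for $t_k$ generations, except with probability at most $2\lambda(k/n)^{k/8}$. This bound decreases with $k$ in the stated range.

3) If $\lambda\le n^A$, concatenate these blocks for all $k\ge8(A+1)$, in decreasing order. The total failure probability is $O(\ln n/n)$. The sum of the $t_k$ is $\Omega(n\ln^2n)$ for $q=2$ and $\Omega(n^{q/2}\ln n)$ for $q\ge3$.

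4) For general $\lambda$, use only the blocks with $k\ge\varepsilon n$. They all succeed w.h.p. and last $\Omega(n\ln(1/\varepsilon))$ generations. Thus $\mathbb E[T]/n\to\infty$. If $\lambda\ge\ell^2$, then $B_i=O(n)$. Otherwise $B_i=O(n\ln n)$, and step 1 applies. ∎

## V. Upper Bounds Analysis

**Theorem 4.** *For Mutation#$i$ with $i\in\{1,2,4\}$, there is a fitness function with a unique optimum on which the (λ+λ)-ENAS algorithm with truncation selection satisfies $\mathbb E[T]\le(1+o(1))B_i$. If $n_2=0$, the function $-d$ has this property. Consequently,*
$$\min_f\mathbb E[T]=(1+o(1))B_i.$$

For small populations we use a lexicographic fitness function, under which both parts of the encoding are optimized at the same time. The main task is to control the damage that progress in the first part does to the second.

*Proof.* Write $B=B_i$. By (3), $B=\Omega(n+\kappa n\ln n/\lambda)$ and $B=O(n\ln n)$. By passing to subsequences, we may assume that $\nu/\ln n$ converges, that $\lambda$ is constant or tends to infinity, and that either $\lambda>\ell^3$ throughout or $\lambda\le\ell^3$ throughout. Fix $\eta\in(0,1)$.

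**1) Large populations.** Suppose that $\lambda>\ell^3$, and take $f=-d$. Here $\kappa n\ln n/\lambda=o(n)$. By (4), the expected remaining time is $O(n)$ from any population, and $O(\varepsilon^{1/3}n)+o(n)$ once $d\le2\varepsilon n$. Lemma 6 therefore gives
$$\mathbb E[T]\le\big(C+\eta+O(\varepsilon^{1/3})+o(1)\big)n.$$
Since $\eta$ and $\varepsilon$ are arbitrary, this case is complete. From now on, let $\lambda\le\ell^3$.

**2) The fitness function.** Take $f=-(2nu+v)$, where $u$ is the *primary* distance and $v$ now denotes the *secondary* distance. There are two cases.

- *Case A:* $(u,v)=(b,a)$. We use this unless Case B applies.
- *Case B:* $(u,v)=(a,b)$. We use this for Mutation#2 when $\lambda$ is constant and $\nu=\Omega(\ln n)$.

Let $L'=1$ for Mutation#2 and $L'=L$ otherwise. In Case A,
$$B\sim\max\{Cn+\kappa n\ln n/\lambda,\ L'n\nu/\lambda\}.\tag{10}$$
For Mutation#2 this follows from Lemma 3, because $\lambda\to\infty$ or $\nu=o(\ln n)$.

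**3) Transition times.** Let $(u_t,v_t)$ be the distances of a fittest member of $\xi_t$. Given the history, let $R_t$ be the expected time until $u_t$ decreases, and let $R'_t$ be the expected time until the pair changes. We claim that
$$R_t\le\frac1{\delta_uu_t}\ \text{ if }1\le u_t\le m,\qquad R'_t\le\frac1{\delta_vv_t}\ \text{ if }1\le v_t\le m,\tag{11}$$
with the following deterministic parameters.

| Case | $m$ | $1/\delta_u$ | $1/\delta_v$ |
|---|---|---|---|
| A | $n/\ell^7$ | $(1+o(1))L'n/\lambda$ | $(1+o(1))\kappa n/\lambda$ |
| B | $n_2/\ell$ | $(1+o(1))n/\lambda$ | $(1+o(1))Q_{L-1}(\lambda)n/\lambda$ |

Truncation for $f$ is also truncation for $u$ with a particular tie-breaking rule. So the bound on $R_t$ follows from Lemma 7(a) with $D=u$ and $k=\lambda$. In Case A, take $s=1/2$ and $p=(1-o(1))u_t/(L'n)$. In Case B, take $s=n_2/n$ and $p=u_t/N$, since mutating an operation preserves $u$.

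Solutions whose values of $2nu+v$ differ by at most one have the same $u$. Hence the bound on $R'_t$ in Case A is (5). In Case B, apply Lemma 7(b) with $k=\lambda$, $s=n_2/n$, $p=v_t/N$ and $\beta=L-1$. This proves (11), and in Case B it also gives $R'_t=O(n/v_t)$ for all $v_t\ge1$.

Sum these bounds, using (4) for large edge distances, first until $u=0$ and then until $v=0$. This shows that
$$\text{after any history, the expected remaining time is }O(B).\tag{12}$$

In Case B, we first wait until $u_t\le n_2/\ell^{13}$. By Lemma 8 with $w=0$, this takes expected time at most
$$(1+o(1))\,Q_0(\lambda)\,n(\ln n-\nu)/\lambda.\tag{13}$$
We then reset the clock to zero. In both cases we now have $u_0\le\min\{m,n_2\}$.

**4) The secondary distances stay close together.** Put $\alpha=1$ in Case A and $\alpha=n_2/n$ in Case B. Let
$$r=\lceil\ell^5/\alpha\rceil,\qquad t_0=2r\ell=o(n),\qquad w=\ell^{11}.$$
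We claim that w.h.p., in every generation from $t_0$ to $n^2$, the values of $v$ on the $2\lambda$ candidates differ by less than $w$.

Cover the first $n^2+1$ generations by consecutive windows of length $2r$. W.h.p., the following three statements hold simultaneously.

- In each window, at most $\ell^9$ secondary positions are mutated in total. This count is a sum of independent indicators with mean $O(\lambda r\alpha)=O(\ell^8)$, so a Chernoff bound applies.
- Each half-window has at least $\lambda$ generations in which a designated fittest member has an offspring with the same $u$ and with $v$ larger by at most one. This event has conditional probability $\Omega(\alpha)$ in every generation, so a half-window fails with probability $e^{-\Omega(\ell^5)}$.
- Among any $\ell$ consecutive windows, there is one in which $u_t$ does not change. A change within a window has conditional probability $O(r\lambda n_2/n)$ in Case A and $O(r\lambda u_0/n)$ in Case B. Both are $o(1)$, so $\ell$ given windows all contain a change with probability at most $n^{-3}$.

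Consider a window in which $u_t$ is constant. By the second statement, all members have the same primary distance at its midpoint. Let $v^*$ be their smallest secondary distance at that time. At the end of the window, all members have $v\le v^*+1$ by the second statement, and $v\ge v^*-\ell^9$ by the first.

Each further window enlarges the range of $v$, including offspring, by at most $2\ell^9$. By the third statement, the range from $t_0$ on is at most $\ell^9+1+2\ell^{10}<w$. This proves the claim.

On this event, $f$ ranks the candidates exactly as $-(v+wu)$ does. Put $D_t=v_t+wu_t$. Let $\zeta$ be the first time after $t_0$ at which $(u_t,v_t)$ changes without a decrease of $D_t$. Then $\zeta>n^2$ w.h.p.

**5) Reaching $D_t\le m$.** Put $t_1=\lceil Cn+\eta B\rceil$ in Case A and $t_1=\lceil\eta B\rceil$ in Case B. We claim that the event
$$\mathcal E=\{D_{t_1}\le m,\ \zeta>t_1\}$$
holds w.h.p.

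In Case A, step 4 shows that w.h.p. the run coincides from $t_0$ to $n^2$ with a run of truncation for $a+wb$. We analyze that run. W.h.p. all initial edge distances are at most $n/2+o(n)$, and they grow by at most $\ell^{10}$ before $t_0$. So the run starts at value at most $n/2+o(n)$.

If $\lambda\to\infty$, Lemma 6 shows that it reaches $2\varepsilon n$ within $Cn+\eta B/2$ generations w.h.p. Every solution of value at least $z>m$ has at least $z-wn_2\ge z/2$ wrong edges. By (4), the further expected time to reach $m$ is
$$O(\varepsilon^{1/3}n+\kappa n\ln\ell/\lambda)=\big(O(\varepsilon^{1/3})+o(1)\big)B.$$
Markov's inequality, followed by $\varepsilon\to0$, proves the claim. If $\lambda$ is constant, (4) alone bounds the expected time to reach $m$ by $O(n\ln\ell)=o(B)$.

In Case B, we have $wu_t\le n_2/\ell^2$. Thus $D_t\le2n_2$, and $D_t>m$ implies $v_t\ge D_t/2$. Between $t_0$ and $\zeta$, every change of the pair lowers $D_t$. Since $R'_t=O(n/v_t)$, the expected time from $t_0$ until $D_t\le m$ or $\zeta$ occurs is at most
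$$\sum_{m<z\le2n_2}O(n/z)=O(n\ln\ell)=o(B).$$
Markov's inequality again proves the claim.

**6) Simultaneous decay of both distances.** Put $Z_t=u_t+\delta_uu_tR_t$, where the product is zero if $u_t=0$. By (11), $u_t\le Z_t\le u_t+1$. If $u$ decreases in the next step, then $Z_{t+1}\le u_t$. For $u_t\ge1$, conditioning on the history $\mathcal F_t$ gives
$$R_t=1+\mathbb E[R_{t+1}\mathbf 1\{u_{t+1}=u_t\}\mid\mathcal F_t].$$
Therefore $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-\delta_uu_t\le Z_t-\delta_u(Z_t-1)$. Iterating, we obtain
$$\mathbb E[u_t]\le1+n_2e^{-\delta_ut}.\tag{14}$$

For $t\ge t_1$, put $V_t=D_t+\delta_vv_tR'_t$ on $\mathcal E\cap\{\zeta>t\}$, and $V_t=0$ elsewhere. The product is again zero if $v_t=0$. On this event $v_t\le D_t\le m$, so $D_t\le V_t\le D_t+1$. If the pair changes, then either $\zeta$ occurs or $D$ decreases, and in both cases $V_{t+1}\le D_t$. The same calculation as for $Z_t$ shows that the drift is at least $\delta_vv_t\ge\delta_v(V_t-1-wu_t)$. Hence, both on and off this event,
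$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\delta_v)V_t+\delta_v(1+wu_t).$$
Let $\delta=\min\{\delta_u,\delta_v\}$. Iterating and inserting (14) gives
$$\mathbb E[V_t]\le(m+1)e^{-\delta_v(t-t_1)}+1+w+w\,\delta_v\,t\,n_2\,e^{-\delta(t-1)}.$$
Now put
$$t_2=1+\Big\lceil\max\Big\{t_1+\frac{\ln(m+1)}{\delta_v},\ \frac\nu\delta\Big\}\Big\rceil.$$
Since $\delta_vt_2=O(\ell^4)$, we have $\mathbb E[V_{t_2}]=O(\ell^{15})$. Thus $D_{t_2}\le\ell^{16}$ w.h.p.

**7) Hitting time.** Given $D_{t_2}\le\ell^{16}$, bound (11) shows that $u$ vanishes after $O(\ln\ell/\delta_u)=o(B)$ further expected generations. Unless $\zeta$ has occurred, $v\le\ell^{16}$ at that time. Then $v$ vanishes after another $O(\ln\ell/\delta_v)=o(B)$ expected generations. Hence $T\le t_2+\eta B$ w.h.p., and (12) gives
$$\mathbb E[T]\le t_2+\eta B+o(B).$$

In Case A we have $n_2\le m$, so (10) gives $t_2\le(1+\eta+o(1))B$. In Case B we have $m\le n_2$ and $Q_{L-1}(\lambda)\ge1$, so
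$$t_2\le\eta B+(1+o(1))\,Q_{L-1}(\lambda)\,n\nu/\lambda,$$
and we add the time (13) spent before the clock was reset. In both cases the total is at most $(1+2\eta+o(1))B$, and $\eta$ is arbitrary.

If $n_2=0$, the functions used in step 1 and in Case A both equal $-d$. The formula for the minimum follows from Theorems 1 and 2. ∎

## VI. Case Study

First consider cells with three operation types, as in NAS-Bench-101 [18], and let the number of nodes grow. Then $L=2$ and $\nu\sim\frac12\ln n$. For fixed $\lambda$, Theorem 4 shows that the smallest expected number of evaluations, $\lambda\min_f\mathbb E[T]$, is asymptotic to a constant times $n\ln n$. Table I lists these constants, computed from (1).

**Table I.** Leading constant of the smallest expected number of evaluations for $L=2$.

| Operator | Constant | $\lambda=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Mutation#1 | $Q_0(\lambda)$ | 1 | 1.50 | 1.89 | 2.22 | 2.51 | 2.77 | 3.02 |
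| Mutation#2 | $(Q_0(\lambda)+Q_1(\lambda))/2$ | 1 | 1.42 | 1.77 | 2.08 | 2.36 | 2.62 | 2.86 |
| Mutation#4 | $e$ | 2.72 | 2.72 | 2.72 | 2.72 | 2.72 | 2.72 | 2.72 |

In this best-case comparison, bitwise mutation overtakes Mutation#1 at $\lambda=6$ and Mutation#2 at $\lambda=7$. The one-bit constants grow like $\sqrt{\pi\lambda/2}$, because these operators cannot copy a good individual. This is consistent with the observation in [1] that bitwise mutation benefits from a population. The table is asymptotic and is not a numerical prediction for $n=26$. Bounds (6), (7) and (9) do hold at that size.

Next take $n_2=0$, so that $-d$ is OneMax up to relabeling and an additive constant.

**Corollary 1.** *If $\ln\lambda=o(n)$, the expected number of generations of the (λ+λ) EA on OneMax is*
$$(1+o(1))\Big(C_{\rm bit}\,n+\frac{e\,n\ln n}{\lambda}\Big)$$
*with bitwise mutation, and*
$$(1+o(1))\Big(C_{\rm one}\,n+\frac{Q_0(\lambda)\,n\ln n}{\lambda}\Big)$$
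*with one-bit mutation. No function with a unique optimum is solved faster by more than a factor $1+o(1)$.*

The first formula sharpens the $\Theta(n+n\log n/\lambda)$ bound of [4] and holds for all subexponential populations. The corollary also shows that a linear number of generations is achieved exactly when $\lambda=\Omega(\ln n)$ for bitwise mutation, and exactly when $\lambda=\Omega(\ln^2n)$ for one-bit mutation.

## VII. Conclusion

This paper replaced the distribution-dependent lower bounds of [1] by explicit bounds that hold for every fitness function with a unique optimum. For the two one-bit operators and for bitwise mutation, the bounds are attained up to a factor $1+o(1)$ at every subexponential population size. Any further asymptotic improvement must therefore use information about the fitness function.

For $q$-bit mutation with $q\ge2$, we proved an unbounded slowdown but did not determine the optimal hitting time. Exponentially large populations, multiple optima and crossover are also left for future work.
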